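\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{subsection}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\cZ}{\mathscr{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\demo}{\hfill$\circ$}

\title{Signature Reconstruction from Randomized Signatures\\ at Superlinear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
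\noindent Gl\"uckstad, Mu\c{c}a Cirone and Teichmann reconstruct the signature of a path in $\bR^d$ up to order $N+1$ from the Taylor expansion of a random neural controlled differential equation with hidden dimension $N$. We ask how far such a reconstruction can go. Put $\Lambda=\max\{1,\log_d N\}$. For sums of their random depth-two vector fields, we reconstruct every signature feature up to order a constant times $N\Lambda\log N/\log\log N$, and all but an exponentially small proportion of the features up to order $N^2\Lambda/16$. The second range is optimal up to the constant: from order $50N^2\Lambda$ on, the reconstructible proportion is exponentially small for every choice of vector fields. The main algebraic result is that the least degree of an identity satisfied by all vector fields on $\bR^N$ grows superlinearly in $N$.
\end{abstract}

\tableofcontents

\section{Introduction}

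Given smooth vector fields $V_1,\dots,V_d$ on $\bR^N$, the controlled differential equation (CDE)
$$
Y_t=y+r\sum_{i=1}^d\int_0^t V_i(Y_s)\,dX^i_s
$$
turns an input path $X:[0,T]\to\bR^d$ into features $g(Y_T)$. We call $N$ the \emph{hidden dimension} and the scalar $r$ the \emph{gain}. When the vector fields are untrained random neural networks, the solutions are known as randomized signatures \cite{CGGOT}. The coefficient of $r^m$ in the Taylor expansion of $g(Y_T)$ is a linear combination of the $d^m$ iterated integrals of $X$ of order $m$, weighted by the iterated vector fields $V_w=V_{w_1}\cdots V_{w_m}$. It was proposed in \cite{AGTZ} to recover the signature of $X$ by inverting such an expansion.

Gl\"uckstad, Mu\c{c}a Cirone and Teichmann \cite{GMT} pointed out that the $V_w$ become linearly dependent when $m$ is large compared to $N$. Their main result \cite[Theorem 4.1]{GMT} gives reconstruction up to order $L$ if certain tree-like vector fields are linearly independent up to that order, and they apply it to random nested exponentials with $L=N+1$. They leave open the true relation between $m$, $N$ and $d$ \cite[Remark 3.7]{GMT}.

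We improve this result as follows. Let $d\ge2$, let $N$ be large, and put
$$
\Lambda:=\max\{1,\log_dN\}.
$$
Take each $V_i$ to be a sum of at least $m$ independent nested exponentials. Theorem \ref{thm:main} states that, almost surely,
\begin{itemize}
\item \emph{all} signature features of order $m$ can be reconstructed if $m\le \dfrac{N\Lambda\log N}{9\log\log N}$;
\item \emph{all but a proportion $2^{-N}$} of them, counted by dimension, can be reconstructed if $m\le N^2\Lambda/16$.
\end{itemize}
It also states that for $m\ge50N^2\Lambda$ no choice of vector fields reconstructs more than a proportion $e^{-N^2}$. The passage from almost all to almost none therefore takes place at order $\Theta(N^2\Lambda)$, uniformly in $d$. For fixed $d$, a signature level of this order has $N^{\Theta(N^2)}$ entries, compared with $d^{N+1}$ in \cite{GMT}. For complete reconstruction a gap remains between our lower bound and $N^2\Lambda$.

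Two changes to the approach of \cite{GMT} are unavoidable. First, no vector fields satisfy their tree-like criterion beyond order $O(N\Lambda)$, so both of our ranges need a different argument (Remark \ref{rmk:trees}). Second, for fixed $d$ a single nested exponential per vector field cannot pass order $O(N)$ (Remark \ref{rmk:width}). This is why we take sums, which widen the network and leave the hidden dimension unchanged.

Algebraically, the subject is the identities satisfied by all vector fields on $\bR^N$. Bergman \cite{Bergman} found a Lie identity of degree $N^2+2N+2$, and Dzhumadil'daev \cite[Corollary 6.5]{Dzh} showed that the standard associative polynomial of degree $N^2+2N$ is an identity. For $N=1$ all identities have recently been determined \cite{DPWZ}. The growth of algebras generated by generic vector fields, in fixed dimension and large degree, is studied in \cite{KK,Molev}, and dimension-dependent relations between tree-like vector fields in \cite{BL}. The lower bounds on the degree of an identity that we know from the literature are linear in $N$. For instance, linear vector fields give the bound $2N$, and by the Amitsur--Levitzki theorem \cite{AL} their matrices give no more.

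Section \ref{sec:setting} reduces reconstruction to a question about the rank of the $V_w$. In Section \ref{sub:super} we prove that an identity in any number of letters has degree at least $(\frac18-o(1))N\log N/\log\log N$. The proof works modulo $2$ and finds many long branches of a tree that can share a few coordinates. In Section \ref{sub:lazard} we gain the factor $\Lambda$ by Lazard elimination \cite{Reutenauer}, a device brought to control theory by Sussmann \cite{Sussmann}. Section \ref{sub:rank} contains the two rank estimates at order $N^2\Lambda$, and Section \ref{sub:nested} shows that sums of nested exponentials have the largest possible rank. The reconstruction results, on $\bR^N$ and on Lie groups, are collected in Section \ref{sec:rec}.

\section{Setting}\label{sec:setting}

\subsection{Signatures}

Fix $d\ge2$ and write $\cW_m$ for the set of words of length $m$ in the letters $1,\dots,d$. We identify the tensor algebra $T(\bR^d)$ with the algebra of non-commutative polynomials in these letters, so that $\cW_m$ is a basis of $(\bR^d)^{\otimes m}$. For a Lipschitz path $X:[0,T]\to\bR^d$, set
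$$
S^w(X):=\int_{0\le t_1\le\dots\le t_m\le T}dX^{w_1}_{t_1}\cdots dX^{w_m}_{t_m},
\qquad
S_m(X):=\sum_{w\in\cW_m}S^w(X)\,w .
$$
A \emph{signature feature of order $m$} is a function $X\mapsto\xi(S_m(X))$, where $\xi$ is a linear form on $(\bR^d)^{\otimes m}$.

The tensors $S_m(X)$ span $(\bR^d)^{\otimes m}$. Indeed, if $X$ moves successively by $t_1,\dots,t_m$ along the axes $w_1,\dots,w_m$, the coefficient of $t_1\cdots t_m$ in $S_m(X)$ is $w$. The signature features of order $m$ thus form a space of dimension $d^m$.

\subsection{Taylor expansions}

We regard vector fields as derivations of $C^\infty(\bR^N)$ and put $V_w:=V_{w_1}\circ\dots\circ V_{w_m}$. By linearity this defines a differential operator $V_P$ for each polynomial $P$. Let
$$
\rk_m(V):=\dim\operatorname{span}_{\bR}\{V_w\mid w\in\cW_m\}.
$$
For given $X$ and $y$, and $|r|$ small, the equation
\begin{equation}\label{eq:cde}
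Y^{y,r}_t=y+r\sum_{i=1}^d\int_0^tV_i(Y^{y,r}_s)\,dX^i_s
\end{equation}
has a unique solution on $[0,T]$, which depends smoothly on $r$. No growth condition on the $V_i$ is needed for this. Iterating the chain rule $m+1$ times leaves a remainder $O(|r|^{m+1})$. Hence, for $g\in C^\infty(\bR^N)$,
\begin{equation}\label{eq:taylor}
C_m(g,y;X):=\frac1{m!}\frac{d^m}{dr^m}g(Y^{y,r}_T)\Big|_{r=0}=\sum_{w\in\cW_m}V_wg(y)\,S^w(X).
\end{equation}

\begin{defin}[Reconstructible features]
A signature feature is \emph{reconstructible} if it equals, for all $X$, a fixed finite linear combination of Taylor coefficients $C_k(g,y;X)$.
\end{defin}

\begin{lemma}\label{lem:rank}
The reconstructible features of order $m$ form a space of dimension $\rk_m(V)$.
\end{lemma}

\begin{proof}
Replacing $X$ by $tX$ and comparing powers of $t$ shows that only coefficients with $k=m$ are needed. By \eqref{eq:taylor}, these correspond to the linear forms $P\mapsto V_Pg(y)$ on $(\bR^d)^{\otimes m}$. Their span is the annihilator of $\{P\mid V_P=0\}$, which has dimension $\rk_m(V)$.
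\end{proof}

\begin{rmk}[The gain]\label{rmk:gain}
The coefficients \eqref{eq:taylor} are the data used in the proofs of \cite[Theorems 4.1 and 4.2]{GMT}. The first of these proofs obtains them from the solutions with $r=1$ through the formula $Y^{y,r}=rY^{y/r,1}$. That formula does not hold in general, because its right-hand side solves the equation with vector fields $rV_i(\cdot/r)$. We therefore keep the gain as a parameter.

It can be removed at the cost of one hidden coordinate. The CDE on $\bR^{N+1}$ with gain $1$ and vector fields $(x,r)\mapsto(rV_i(x),0)$ has the solution $(Y^{y,r},r)$ when started at $(y,r)$. So all the coefficients \eqref{eq:taylor} can be read from the terminal values of one CDE, by varying only its initial value.\demo
\end{rmk}

\subsection{Randomized signatures with depth and width}

Let $K\ge1$. For $1\le i\le d$ and $1\le k\le K$, let $A_{ik}$ be a random $N\times N$ matrix and $D_{ik}$ a random diagonal $N\times N$ matrix. Assume that the entries of the $A_{ik}$ and the diagonal entries of the $D_{ik}$ have a joint Lebesgue density. With $\exp$ applied entrywise, define
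\begin{equation}\label{eq:nested}
V_i(x):=\sum_{k=1}^K\exp\big(A_{ik}\exp(D_{ik}x)\big),\qquad x\in\bR^N.
\end{equation}
We call the solutions of \eqref{eq:cde} a \emph{randomized signature of depth two and width $K$}. The case $K=1$ is the model of \cite[Section 3.3]{GMT}.

\section{Linear independence of iterated vector fields on $\bR^N$}

A non-commutative polynomial $P$, in any alphabet, is an \emph{identity in dimension $N$} if $V_P=0$ for every assignment of smooth vector fields on $\bR^N$ to its letters. Let $\mu(N)$ be the least degree of a non-zero identity in dimension $N$. It is finite by \cite{Dzh}, and $\mu(0)=1$. Let $I_m\subseteq(\bR^d)^{\otimes m}$ be the space of homogeneous identities of degree $m$ in dimension $N$ in the letters $1,\dots,d$.

Multihomogeneous components and polarizations of identities are again identities. Hence $\mu(N)$ is attained by a multilinear polynomial.

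\subsection{Trees and the removal of letters}

An \emph{ordering} of a finite alphabet $E$ is a word containing each letter exactly once. A multilinear polynomial on $E$ is a sum $P=\sum_\pi c_\pi\pi$ over the orderings of $E$. An ordering is \emph{compatible} with a rooted forest $\tau$ on the vertex set $E$ if each non-root vertex precedes its parent. Put
$$
\langle P,\tau\rangle:=\sum_{\pi\text{ compatible with }\tau}c_\pi .
$$
We view a word with distinct letters as a path in which each letter is the child of the next. To \emph{attach} the word to a vertex $a$ is to make $a$ the parent of its last letter.

Suppose that $C\subseteq E$ is closed under taking parents in $\tau$. For an ordering $\rho$ of $C$, let $\tau^\rho$ be the forest obtained by replacing $\tau|_C$ with the path $\rho$, while the vertices outside $C$ keep their parents. Sorting the compatible orderings by their restriction to $C$ gives
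\begin{equation}\label{eq:straight}
\langle P,\tau\rangle=\sum_{\rho\text{ compatible with }\tau|_C}\langle P,\tau^\rho\rangle .
\end{equation}

The following standard substitution spends $n$ dimensions to remove a set of letters.

\begin{lemma}\label{lem:remove}
Let $P=\sum_\pi c_\pi\pi$ be a multilinear identity in dimension $N\ge n$ on $E=B\sqcup F$. For $b\in B$ let $O_b$ be a vector field on $\bR^n$. For $a\in F$ let $O_a$ be multiplication by a function $\phi_a\in C^\infty(\bR^n)$. Then, for every $\phi_0\in C^\infty(\bR^n)$,
$$
Q:=\sum_\pi c_\pi\,(O_{\pi_1}\cdots O_{\pi_{|E|}}\phi_0)(0)\;\pi|_F
$$
is a multilinear identity on $F$ in dimension $N-n$.
\end{lemma}

\begin{proof}
Let $W_a$, $a\in F$, be vector fields on $\bR^{N-n}$. On $\bR^n\times\bR^{N-n}$ take the vector fields $V_b=O_b\otimes1$ and $V_a=\phi_a\otimes W_a$. The restriction of $V_P(\phi_0\otimes g)=0$ to $\{0\}\times\bR^{N-n}$ is $W_Qg$.
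\end{proof}

The task is to keep $Q$ non-zero while $|B|$ is much larger than $n$. This is easy if $P$ has enough symmetry.

\begin{lemma}\label{lem:sym}
Let $P\ne0$ be a multilinear identity on $E$ in dimension $N\ge1$ that is symmetric in the letters of $B\subseteq E$. Then $\mu(N-1)\le|E|-|B|$. In particular $\mu(N)>N$ for all $N$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:remove} with $n=1$, $O_b=\partial_x$, $\phi_a=e^{t_ax}$ and $\phi_0=e^{t_0x}$. Fix an ordering $\rho=a_1\cdots a_k$ of $F$ which is the restriction of some $\pi$ with $c_\pi\ne0$. Its coefficient in $Q$ is
$$
\sum_{\pi|_F=\rho}c_\pi\prod_{i=1}^{k+1}s_i^{g_i(\pi)},\qquad s_i:=t_{a_i}+\dots+t_{a_k}+t_0,
$$
where $g_1(\pi),\dots,g_{k+1}(\pi)$ count the letters of $B$ in the successive gaps of $\rho$. The $s_i$ are independent variables. Orderings with the same exponents differ by a permutation of $B$, so they have the same coefficient $c_\pi$. Hence $Q\ne0$ for suitable $t$.

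Taking $|B|=1$ gives $\mu(N)\ge\mu(N-1)+1$, and the last claim follows.
\end{proof}

\subsection{Identities have superlinear degree}\label{sub:super}

Fix an integer $\ell\ge2$ and put $s:=\ell^2$. When Lemma \ref{lem:sym} is not available with $|B|=\ell$, we will find an identity of the following kind.

\begin{defin}[Narrow polynomials]
A multilinear polynomial $P=\sum_\pi c_\pi\pi$ on $E$ is \emph{narrow} if its coefficients are integers, not all even, and the letters can be divided into at most $\ell$ \emph{types} so that the parity of $c_\pi$ depends only on the sequence of types in $\pi$. A forest $\tau$ on $E$ is then called \emph{odd} if $\langle P,\tau\rangle$ is odd.
\end{defin}

We first find $s$ places at which branches can be attached, but only long ones.

\begin{lemma}\label{lem:long}
Let $P$ be narrow and $|E|\ge\ell^{2\ell+6}$. Then there is a forest $\theta$ on a subset of $E$, with $s$ distinct marked vertices, which has the following property. Write $\theta[z]$ for the result of attaching words $z_1,\dots,z_s$ to the respective marked vertices. Let $\cZ$ be the set of tuples $z$ of non-empty words which together use each letter outside $\theta$ exactly once, and for which $\theta[z]$ is odd. Then $\cZ\neq\emptyset$, and $|z_p|\ge\ell$ for all $z\in\cZ$ and all $p$.
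\end{lemma}

\begin{proof}
\emph{Step 1: an extremal comb.} A \emph{comb} is a tree on $E$ made of a distinguished path, the \emph{spine}, and of words of lengths between $1$ and $\ell-1$, the \emph{legs}, attached to spine vertices. The \emph{load} of a spine vertex is its number of legs. Odd combs exist: take as spine an ordering with odd coefficient.

In an odd comb, two legs at the same vertex have different sequences of types. Otherwise, exchanging them letter by letter would be an involution on the compatible orderings that has no fixed point and preserves the parity of $c_\pi$. All loads are therefore at most $\ell+\dots+\ell^{\ell-1}<\ell^\ell$. A spine vertex and its legs contain at most $\ell^{\ell+1}$ letters, so the spine has at least $\ell^{\ell+5}$ vertices.

Let $n_j$ be the number of spine vertices of load $j$. Choose an odd comb $\tau$ for which
$$
(n_{\ell^\ell-1},\dots,n_1,n_0)
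$$
is lexicographically maximal. For some $k$ we have $n_k\ge\ell^5\ge8s$. Select all spine vertices of load greater than $k$, together with the second, fourth, sixth, \dots\ spine vertex of load $k$. Call the selected vertices $a_1,\dots,a_h$, in the order of the spine. Let $\tau_0$ be the path $a_1\cdots a_h$ with the legs that these vertices have in $\tau$.

\emph{Step 2: attaching many further words.} Let $C$ consist of all letters except those in the legs of $\tau_0$. It is closed under taking parents in $\tau$. Put
$$
P':=\sum_\rho\langle P,\tau^\rho\rangle\,\rho,
$$
summed over the orderings $\rho$ of $C$ in which $a_1,\dots,a_h$ occur in this order. These letters cut $\rho$ into $h+1$ gaps. By \eqref{eq:straight}, some $\rho$ compatible with $\tau|_C$ has an odd coefficient in $P'$. This $\rho$ has at least $4s$ non-empty gaps, since the unselected spine vertices of load $k$ lie in different gaps.

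Write $\ad_bu=bu-ub$ and $\ad_{b_1\cdots b_j}=\ad_{b_1}\cdots\ad_{b_j}$. Let $x=(x_0,\dots,x_h)$ range over tuples of possibly empty words which together use each letter outside $\tau_0$ once. Let $\tau_0[x]$ be obtained by attaching $x_i$ to $a_i$ for $i\ge1$ and adding $x_0$ as a separate path. We claim that
\begin{equation}\label{eq:ad}
P'=\sum_x\langle P,\tau_0[x]\rangle\,(\ad_{x_1}a_1)\cdots(\ad_{x_h}a_h)\,x_0 .
\end{equation}
To see this, read an ordering $\rho$ from right to left. At each letter $b\notin\{a_1,\dots,a_h\}$ use
$$
b\,u_i\cdots u_h\,x_0=\sum_{j=i}^h u_i\cdots(\ad_bu_j)\cdots u_h\,x_0+u_i\cdots u_h\,b\,x_0 .
$$
This writes $\rho$ as the sum of the products in \eqref{eq:ad} over those $x$ for which $\rho$ is compatible with $\tau_0[x]|_C$. Summing over $\rho$ and applying \eqref{eq:straight} to $\tau_0[x]$ proves \eqref{eq:ad}.

If fewer than $s$ of the words $x_1,\dots,x_h$ are non-empty, the corresponding product expands into orderings with fewer than $2s$ non-empty gaps. Hence some odd forest $\tau_0[x]$ has at least $s$ non-empty words among $x_1,\dots,x_h$. Delete $s$ of these words and mark the vertices to which they were attached. This defines $\theta$, and $\cZ\ne\emptyset$.

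\emph{Step 3: the attached words are long.} Suppose that $z\in\cZ$ and $|z_p|<\ell$. Apply \eqref{eq:straight} to $\theta[z]$ and to the set of all letters outside $z_p$ and outside the legs of $\tau_0$. We obtain an odd comb whose legs are exactly those of $\tau_0$ together with $z_p$.

Let $k'\ge k$ be the load in $\tau$ of the $p$'th marked vertex. Every spine vertex of $\tau$ with load greater than $k$ was selected and has kept its legs. So the new comb has the same $n_j$ as $\tau$ for $j>k'+1$, while $n_{k'+1}$ has increased by one. This contradicts the choice of $\tau$.
\end{proof}

Next we remove $\ell$ letters from each of the $s$ branches, using only $2\ell^2$ coordinates. Sharing coordinates creates unwanted terms in which the branches exchange pieces. We arrange that all these terms are even.

\begin{lemma}\label{lem:parabola}
Let $P$ be a narrow identity on $E$ in dimension $N\ge2\ell^2$, with $|E|\ge\ell^{2\ell+6}$. Then $\mu(N-2\ell^2)\le|E|-\ell^3$.
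\end{lemma}

\begin{proof}
Take $\theta$ and $\cZ$ from Lemma \ref{lem:long}, and choose $z\in\cZ$ with $(|z_1|,\dots,|z_s|)$ lexicographically maximal. Name the first $\ell$ letters of $z_p$, in order,
$$
b_{p,\ell-1},\dots,b_{p,1},b_{p,0}.
$$
Thus $b_{p,\ell-1}$ is a leaf. Let $B$ be the set of these $s\ell=\ell^3$ letters and $F=E\setminus B$. Let $f_p\in F$ be the parent of $b_{p,0}$ in $\theta[z]$. The letters $f_1,\dots,f_s$ are distinct.

Apply Lemma \ref{lem:remove} with $n=2\ell^2$ and
$$
O_{b_{p,j}}=x_{p+(j+1)^2}\,\partial_{p+j^2}\quad(j\le\ell-2),\qquad
O_{b_{p,\ell-1}}=\partial_{p+(\ell-1)^2},\qquad
\phi_{f_p}=x_p .
$$
All other functions $\phi_a$, and $\phi_0$, are equal to $1$. It suffices to show that the resulting identity $Q$ is non-zero.

These operators contain $\ell^3$ derivatives and $\ell^3$ linear factors. A \emph{matching} is a bijection from the derivatives to the linear factors that preserves the coordinate index. By the Leibniz rule, $(O_{\pi_1}\cdots O_{\pi_{|E|}}1)(0)$ counts the matchings in which every derivative stands to the left of its factor.

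Given a matching, let the parent of $b\in B$ be the letter carrying the factor matched to the derivative of $b$. Within $B$, the index of the derivative increases strictly from parent to child, so there are no cycles. Thus $B$ splits into $s$ non-empty chains, hanging from $f_1,\dots,f_s$. Together with $\theta[z]|_F$ they form a forest $\theta[z']$ in which all the $z'_p$ are non-empty, and
\begin{equation}\label{eq:match}
\langle Q,\theta[z]|_F\rangle=\sum_{\text{matchings}}\langle P,\theta[z']\rangle .
\end{equation}

Exactly one matching has $z'=z$, and its term is odd. Consider any other matching, and let $p$ be minimal with $z'_p\ne z_p$. List the chain below $f_p$ from the top as $b_{p_0,j_0},b_{p_1,j_1},\dots$. The earlier chains are unchanged, so $p_i\ge p$ for all $i$. The indices $\kappa_i:=p_i+j_i^2$ satisfy
$$
\kappa_0=p,\qquad \kappa_{i+1}=\kappa_i+2j_i+1 .
$$
If $\kappa_i\le p+i^2$, then $j_i\le i$, and hence $\kappa_{i+1}\le p+(i+1)^2$. By induction these inequalities hold along the whole chain.

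The chain ends at an index $i$ with $j_i=\ell-1$, so $i\ge\ell-1$. If $i=\ell-1$, then $\kappa_i=p+i^2$ and all the preceding inequalities are equalities. The chain is then $b_{p,0},\dots,b_{p,\ell-1}$, contrary to $z'_p\neq z_p$. Therefore the chain has more than $\ell$ letters, and $|z'_p|>|z_p|$. By the choice of $z$ we have $z'\notin\cZ$, so this term is even.

The sum \eqref{eq:match} is consequently odd, and $Q\ne0$.
\end{proof}

\begin{thm}[Degree of identities]\label{thm:mu}
If $\ell\ge2$ and $N\ge2\ell^{2\ell+6}$, then $\mu(N)>N\ell/4$. In particular,
$$
\mu(N)\ge\Big(\frac18-o(1)\Big)\frac{N\log N}{\log\log N}\qquad\text{as }N\to\infty.
$$
\end{thm}

\begin{proof}
Let $N'\ge N/2$ and let $E$ have $\mu(N')$ letters. By Lemma \ref{lem:sym}, $|E|>N'\ge\ell^{2\ell+6}\geq 2\ell^2$. Identities can be tested on monomial vector fields and functions. The multilinear identities on $E$ in dimension $N'$ are therefore defined by linear equations over $\mathbb Q$, and the rational ones form a non-zero representation of the symmetric group $\fS_E$.

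Take an irreducible subrepresentation, and fill its Young diagram with the letters of $E$. By the theory of Young symmetrizers \cite[Lecture 4]{FH}, it contains a non-zero vector symmetric in each row, and also a non-zero vector alternating in each column.

If the first row has at least $\ell$ boxes, Lemma \ref{lem:sym} gives $\mu(N')\ge\mu(N'-1)+\ell$. Otherwise there are fewer than $\ell$ columns. Scale the alternating vector so that its coefficients are coprime integers. It is then narrow, with the columns as types, and Lemma \ref{lem:parabola} gives $\mu(N')\ge\mu(N'-2\ell^2)+\ell^3$.

In both cases $\mu(N')\ge\mu(N'-n)+n\ell/2$ for some $1\le n\le N'$. Start at $N'=N$ and repeat until the dimension falls below $N/2$. This gives $\mu(N)>N\ell/4$. The largest admissible $\ell$ is $(\frac12+o(1))\log N/\log\log N$.
\end{proof}

\subsection{Elimination of short brackets}\label{sub:lazard}

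We now use the fact that there are only $d$ letters. For an alphabet $\cA$ and $b\in\cA$, put
$$
\cA':=\{\ad_b^ja\mid a\in\cA\setminus\{b\},\ j\ge0\}.
$$
The product $(\ad_b^{j_1}a_1)\cdots(\ad_b^{j_h}a_h)b^k$ equals $b^{j_1}a_1\cdots b^{j_h}a_hb^k$ plus a combination of words whose sequence of exponents is lexicographically smaller. Hence $\cA'$ generates a free algebra, and
$$
\bR\langle\cA\rangle=\bigoplus_{k\ge0}\bR\langle\cA'\rangle\,b^k .
$$
This is Lazard elimination \cite[Chapter 0]{Reutenauer}. For vector fields it costs one dimension.

\begin{lemma}\label{lem:lazard}
If $P=\sum_kP_kb^k$ is an identity in dimension $n+1$ in the alphabet $\cA$, then each $P_k$ is an identity in dimension $n$ in the alphabet $\cA'$.
\end{lemma}

\begin{proof}
Assign a vector field $W_{a,j}$ on $\bR^n$ to each letter $\ad_b^ja$. We may assume that only finitely many are non-zero. On $\bR\times\bR^n$, with first coordinate $u$, put $V_b=\partial_u$ and $V_a=\sum_ju^jW_{a,j}/j!$. The vector field $V_{\ad_b^ja}$ is tangent to $\{u=0\}$ and equals $W_{a,j}$ there. So for $g\in C^\infty(\bR^n)$, the restriction of $V_P(u^kg/k!)=0$ to $\{u=0\}$ is $W_{P_k}g$.
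\end{proof}

Fix an integer $\lambda\ge1$. Starting from $\{1,\dots,d\}$, repeatedly eliminate a letter of least degree, until all letters have degree at least $\lambda$. Here $\deg$ is the degree in $T(\bR^d)$. The process stops, because each alphabet has finitely many letters of each degree and a step creates only letters of higher degree than the one it removes.

Let $b_1,\dots,b_q$ be the eliminated letters, and let $\nu_k$ of them have degree $k$. Let $\cA_\lambda$ be the final alphabet; it consists of homogeneous Lie polynomials. Then
\begin{equation}\label{eq:decomp}
T(\bR^d)=\bigoplus_{k_1,\dots,k_q\ge0}\bR\langle\cA_\lambda\rangle\,b_q^{k_q}\cdots b_1^{k_1}.
\end{equation}
By Lemma \ref{lem:lazard}, the coefficients in $\bR\langle\cA_\lambda\rangle$ of an identity in dimension $N\ge q$ are identities in dimension $N-q$.

Put $G(t):=\sum_{a\in\cA_\lambda}t^{\deg a}$ and $M(t):=\prod_{k<\lambda}(1-t^k)^{-\nu_k}$. Counting dimensions in \eqref{eq:decomp} gives
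\begin{equation}\label{eq:GM}
1-G(t)=(1-dt)M(t),
\end{equation}
first as formal series and then for $0\le t<1$. Taking logarithms and comparing coefficients, we find $\sum_{k\mid j}k\nu_k=d^j$ for $j<\lambda$. In particular $k\nu_k\le d^k$ and $q\le2d^{\lambda-1}$. For $j\ge\lambda$, each divisor $k<\lambda$ of $j$ is at most $j/2$. Therefore
\begin{equation}\label{eq:logM}
0\le\log M(t)-\sum_{1\le j<\lambda}\frac{(dt)^j}{j}\le2\sum_{j\ge\lambda}(\sqrt d\,t)^j .
\end{equation}

From now on, $o(1)$ and ``large $N$'' refer to $N\to\infty$, uniformly in $d\ge2$. For the lower bounds we take $\lambda$ to be the least positive integer with $d^\lambda>N/\log N$, and we put $n:=N-q$. Then
\begin{equation}\label{eq:choice}
n=(1-o(1))N,\qquad(1-o(1))\Lambda\le\lambda\le2\Lambda,\qquad d^{-\lambda}=o(1).
\end{equation}

\begin{prop}\label{prop:all}
For large $N$, we have $I_m=0$ whenever $m\le\dfrac{N\Lambda\log N}{9\log\log N}$.
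\end{prop}

\begin{proof}
A non-zero element of $I_m$ has a non-zero coefficient in \eqref{eq:decomp}. This coefficient is an identity in dimension $n$ whose words have at most $m/\lambda$ letters from $\cA_\lambda$. Hence $m\ge\lambda\mu(n)$. Now apply Theorem \ref{thm:mu} and \eqref{eq:choice}.
\end{proof}

\begin{rmk}[The limit of the tree-like criterion]\label{rmk:trees}
Let $J_i$ be the Jacobian matrix of $V_i$, and let $J_u$ be the product of these matrices along a word $u$. Choose distinct words $u_1,\dots,u_{2N}$ of length $k=\lceil\log_d2N\rceil$. The Amitsur--Levitzki theorem \cite{AL} states that the alternating sum of all products of $2N$ given $N\times N$ matrices is zero. Thus
$$
\sum_{\sigma\in\fS_{2N}}\sgn(\sigma)\,J_{u_{\sigma(1)}}\cdots J_{u_{\sigma(2N)}}V_1=0 .
$$
This is a relation between the tree-like vector fields of distinct ladders with $2Nk+1$ vertices. So the hypothesis of \cite[Theorem 4.1]{GMT} fails for all vector fields once $L>2N\lceil\log_d2N\rceil$. Proposition \ref{prop:all} exceeds this order by an unbounded factor.\demo
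\end{rmk}

\subsection{The rank of the iterated vector fields}\label{sub:rank}

To show that identities stay rare up to order $N^2\Lambda$, we use the following consequence of the work of Razmyslov \cite{Raz74} and Procesi \cite{Procesi}. We recall its proof.

\begin{lemma}\label{lem:nil}
A polynomial that vanishes on all real $n\times n$ matrices is a linear combination of polynomials
$$
\sum_{\sigma\in\fS_n}u\,z_{\sigma(1)}\cdots z_{\sigma(n)}\,v,
$$
where $u,v$ are words and $z_1,\dots,z_n$ are non-empty words.
\end{lemma}

\begin{proof}
By polarization it suffices to treat a multilinear $P=\sum_\pi c_\pi\pi$ in letters $1,\dots,k$. The trace of $B_0P(B_1,\dots,B_k)$ vanishes for all matrices $B_i$. Hence the combination of cycles $\sum_\pi c_\pi\,(0\ \pi_1\cdots\pi_k)$ acts as zero on $(\bR^n)^{\otimes(k+1)}$. By Schur--Weyl duality, it is a linear combination of elements $\eta\sum_{\sigma\in\fS_R}\sgn(\sigma)\sigma$, where $\eta$ is a permutation of $\{0,\dots,k\}$ and $|R|=n+1$.

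In each such element keep only the $(k+1)$-cycles. There are none if some cycle of $\eta$ misses $R$. Otherwise, cut the cycles of $\eta$ after each point of $R$, which gives $n+1$ non-empty segments. The $(k+1)$-cycles $\eta\sigma$ are exactly the cyclic arrangements of these segments, and $\sgn(\sigma)$ is the same for all of them. Write the segment containing $0$ as $v0u$, and call the others $z_1,\dots,z_n$.
\end{proof}

It has been observed in the study of matrix models that trace relations become significant only at degrees of order $n^2$; see \cite{BY}. The next proof is a count of this kind in the alphabet $\cA_\lambda$.

\begin{prop}\label{prop:most}
For large $N$, we have $\dim I_m\le2^{-N}d^m$ whenever $m\le N^2\Lambda/16$.
\end{prop}

\begin{proof}
Keep $\lambda$ and $n$ as in \eqref{eq:choice}. Put $\varepsilon:=16/(N\Lambda)$ and $t:=(1-\varepsilon)/d$. By \eqref{eq:logM} and $(1-\varepsilon)^j\ge1-j\varepsilon$,
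$$
M(t)\ge\lambda e^{-\lambda\varepsilon}\ge(1-o(1))\Lambda .
$$
By \eqref{eq:GM}, $1-G(t)=\varepsilon M(t)>0$. Give a word $z$ in the alphabet $\cA_\lambda$ the weight $t^{\deg z}$. The total weight of all words is
$$
W:=\frac1{1-G(t)}=\frac1{\varepsilon M(t)}\le(1+o(1))\frac N{16},
$$
and each non-empty word has weight at most $p:=t^\lambda=o(1)$.

Let $H_k$ be the total weight of the multisets of $k$ non-empty words, with weights multiplied. Coefficientwise in a formal variable $\zeta$,
$$
\sum_kH_k\zeta^k=\exp\Big(\sum_{j\ge1}\frac{\zeta^j}j\sum_{z\ne\emptyset}t^{j\deg z}\Big)
\le\exp\Big(\sum_{j\ge1}\frac{\zeta^j}jWp^{j-1}\Big)=(1-p\zeta)^{-W/p}.
$$
Consequently
$$
H_n\le\frac{(W+np)^n}{n!}\le\Big(\frac{eW}n+ep\Big)^n\le\Big(\frac e{16}+o(1)\Big)^N .
$$

Linear vector fields on $\bR^n$ act on linear functions by arbitrary $n\times n$ matrices, so Lemma \ref{lem:nil} applies to every identity in dimension $n$. Apply it to the coefficients in \eqref{eq:decomp} of the elements of $I_m$. Each polynomial in that lemma is determined by $u$, $v$ and the multiset $\{z_1,\dots,z_n\}$. Counting them gives
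$$
t^m\dim I_m\le M(t)W^2H_n\le\varepsilon^{-2}H_n .
$$
Finally, $\varepsilon m\le N$ implies $(1-\varepsilon)^{-m}\le e^{(1+o(1))N}$, and $\varepsilon^{-2}=e^{o(N)}$. Hence
$$
d^{-m}\dim I_m\le\big(e^2/16+o(1)\big)^N,
$$
and $e^2/16<1/2$.
\end{proof}

For the opposite estimate we count differential monomials, as in the classical growth bounds \cite{KK,Raz94}. Counting them after elimination is what gives the order $N^2\Lambda$.

\begin{prop}\label{prop:upper}
For large $N$, all smooth vector fields $V_1,\dots,V_d$ on $\bR^N$ and all $m$,
$$
\rk_m(V)\le d^m\exp\Big(9N^2-\frac m{5\Lambda}\Big).
$$
\end{prop}

\begin{proof}
This time let $\lambda$ be the least integer with $d^\lambda>N\log N$, so that $\lambda\le(2+o(1))\Lambda$. Put $t:=e^{1/(2\lambda)}/d$. For large $N$ we have $\sqrt d\,t\le2^{-1/4}$, and $(\sqrt d\,t)^\lambda=o(1)$. So the right-hand side of \eqref{eq:logM} is $o(1)$.

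By convexity, $(dt)^j\le1+(\sqrt e-1)j/\lambda$ for $0\le j\le\lambda$. Also $\sum_{1\le j<\lambda}1/j\le\log\lambda+\gamma$, where $\gamma$ is Euler's constant. From \eqref{eq:logM} and \eqref{eq:GM} we obtain, for large $N$,
$$
M(t)\le\lambda e^{\gamma+\sqrt e-1+o(1)}\le3.42\,\lambda,\qquad
G(t)\le1+3.42(\sqrt e-1)\le3.22 .
$$

Each $a\in\cA_\lambda$ is a Lie polynomial, so $V_a=\sum_jV_a^j\partial_j$ is a vector field. By the Leibniz rule, $V_{a_1}\cdots V_{a_k}$ is a sum of operators
$$
\Big(\prod_{i=1}^k\partial^{\alpha_i}V_{a_i}^{j_i}\Big)\partial^{\alpha_0},
\qquad \alpha_0+\alpha_1+\dots+\alpha_k=e_{j_1}+\dots+e_{j_k},
$$
with multi-indices $\alpha_i\in\mathbb N_0^N$. Such an operator is determined by the multiset of triples $(a_i,j_i,\alpha_i)$.

Give a triple $(a,j,\alpha)$ the weight $\omega=t^{\deg a}(N+1)^{1-|\alpha|}$. Since $\sum_{i\ge1}|\alpha_i|\le k$, each multiset that occurs has weight at least $t^{\sum_i\deg a_i}$. Hence, by \eqref{eq:decomp},
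$$
t^m\rk_m(V)\le M(t)\prod_{(a,j,\alpha)}(1-\omega)^{-1}.
$$
Every $\omega$ is at most $(N+1)t^\lambda=o(1)$, and
$$
\sum_{(a,j,\alpha)}\omega=G(t)\,N(N+1)\Big(1+\frac1N\Big)^N\le8.76\,N(N+1).
$$
Thus $t^m\rk_m(V)\le e^{9N^2}$ for large $N$. The claim follows because $2\lambda\le5\Lambda$.
\end{proof}

\subsection{Example: Sums of nested exponentials}\label{sub:nested}

Any vector fields satisfy $\rk_m(V)\le d^m-\dim I_m$. We show that a single random sample of \eqref{eq:nested} attains this bound. We use Borel's theorem \cite{Borel}: if $\psi_1,\dots,\psi_k$ are entire functions on $\mathbb C$ whose pairwise differences are non-constant, then $e^{\psi_1},\dots,e^{\psi_k}$ are linearly independent.

\begin{prop}\label{prop:nested}
Almost surely, the vector fields \eqref{eq:nested} satisfy
$$
\{P\in(\bR^d)^{\otimes m}\mid V_P=0\}=I_m\qquad\text{for all }m\le K.
$$
\end{prop}

\begin{proof}
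Write $\beta=(i,k)$, $A_\beta=(a_{\beta jl})_{j,l}$ and $D_\beta=\operatorname{diag}(\delta_{\beta l})_l$. Almost surely, each $A_\beta$ is invertible with non-zero entries, and for each $l$ the numbers $(\delta_{\beta l})_\beta$ are linearly independent over $\mathbb Q$. Fix such parameters and put
$$
u_{\beta l}(x):=e^{\delta_{\beta l}x_l},\qquad v_{\beta j}(x):=\exp\Big(\sum_la_{\beta jl}u_{\beta l}(x)\Big).
$$

These $2dKN$ functions are algebraically independent. Indeed, the monomial $\prod u_{\beta l}^{p_{\beta l}}\prod v_{\beta j}^{q_{\beta j}}$ equals $e^\psi$ with
$$
\psi(x)=\sum_l\Big(\sum_\beta p_{\beta l}\delta_{\beta l}\Big)x_l+\sum_{\beta,l}\Big(\sum_jq_{\beta j}a_{\beta jl}\Big)u_{\beta l}(x).
$$
The functions $1$, $x_l$ and $u_{\beta l}$ are linearly independent. By our choice of parameters, distinct monomials therefore have exponents $\psi$ with non-constant difference. Finitely many such differences stay non-constant on a generic line through the origin. On that line they extend to entire functions, and Borel's theorem applies.

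The $j$'th component of $V_i(x+h)$ is
\begin{equation}\label{eq:shift}
\sum_{k=1}^Kv_{\beta j}\exp\Big(\sum_la_{\beta jl}u_{\beta l}\,(e^{\delta_{\beta l}h_l}-1)\Big),\qquad\beta=(i,k),
\end{equation}
with $u=u(x)$ and $v=v(x)$. For arbitrary real arrays $u,v$, let $V_i^{u,v}$ be the vector field in the variable $h$ defined by \eqref{eq:shift}. Suppose that $P\in(\bR^d)^{\otimes m}$ and $V_P=0$. The coefficients of the operator $V^{u,v}_P$ at $h=0$ are polynomials in $(u,v)$ that vanish at every $(u(x),v(x))$. By algebraic independence they vanish for all $(u,v)$.

For each $\beta$, let $\mathscr U_\beta$ be the family of vector fields
$$
h\mapsto\exp\Big(\sum_la_{\beta jl}u_l\,(e^{\delta_{\beta l}h_l}-1)\Big)e_j,\qquad u\in\bR^N,\quad1\le j\le N.
$$
Their $m$-jets at $0$ span all $m$-jets of vector fields. To see this, differentiate in $u$ at $u=0$. This produces non-zero multiples of all monomials in the local coordinates $e^{\delta_{\beta l}h_l}-1$, times $e_j$.

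Let $\widetilde P$ be the component of $P$ of multidegree $(m_1,\dots,m_d)$. Since $m_i\le K$, for any $U_{ik}\in\mathscr U_{(i,k)}$ and any real $t_{ik}$ we can choose $(u,v)$ so that $V_i^{u,v}=\sum_{k\le m_i}t_{ik}U_{ik}$. Taking the coefficient of $\prod t_{ik}$ shows that the full polarization of $\widetilde P$, evaluated on the $U_{ik}$, vanishes at $h=0$. This expression is multilinear in the $m$-jets of its arguments. It therefore vanishes at $0$ for all vector fields, and by translation it vanishes everywhere. Hence each $\widetilde P$ is an identity, and $P\in I_m$. The reverse inclusion holds by definition.
\end{proof}

\begin{rmk}[Width is necessary]\label{rmk:width}
For $w\in\cW_m$, the operator $V_w$ has order at most $m$, and its coefficients are polynomials of degree at most $2m$ in the $u_{\beta l}$ and $v_{\beta j}$. With $R:=(2dK+1)N$, this gives
$$
\rk_m(V)\le\binom{3m+R}{R}\le\big(e(1+3m/R)\big)^R,
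$$
which is less than $2^m$ when $m\ge6R$. So for $K=1$ and fixed $d$, the order $N+1$ of \cite{GMT} can be improved by at most a constant factor.\demo
\end{rmk}

\section{Signature reconstruction}\label{sec:rec}

\subsection{Signature reconstruction on $\bR^N$}

\begin{thm}[Signature reconstruction on $\bR^N$]\label{thm:main}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $d\ge2$ and $\Lambda=\max\{1,\log_dN\}$. For a randomized signature of depth two and width $K$ on $\bR^N$, the following hold almost surely for all $m\le K$.
\begin{enumerate}
\item[\textup{(i)}] If $m\le\dfrac{N\Lambda\log N}{9\log\log N}$, then every signature feature of order $m$ is reconstructible.
\item[\textup{(ii)}] If $m\le N^2\Lambda/16$, then the reconstructible features of order $m$ form a space of dimension at least $(1-2^{-N})d^m$.
\end{enumerate}
Conversely, for arbitrary smooth vector fields $V_1,\dots,V_d$ on $\bR^N$:
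\begin{enumerate}
\item[\textup{(iii)}] If $m\ge50N^2\Lambda$, then the reconstructible features of order $m$ form a space of dimension at most $e^{-N^2}d^m$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:rank}, the dimension in question is $\rk_m(V)$. For the vector fields \eqref{eq:nested} and $m\le K$, it almost surely equals $d^m-\dim I_m$, by Proposition \ref{prop:nested}. Parts (i) and (ii) now follow from Propositions \ref{prop:all} and \ref{prop:most}. Part (iii) follows from Proposition \ref{prop:upper}.
\end{proof}

The exceptional null set and the reconstruction formulas do not depend on the path. In case (i), the tensor $S_m(X)$ is a linear function of $d^m$ coefficients $C_m(g_j,y_j;X)$. In case (ii), it is a linear function of such coefficients and of at most $2^{-N}d^m$ of its own entries. By Remark \ref{rmk:gain}, both statements also hold in hidden dimension $N+1$ with only the initial value varied.

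\begin{rmk}[Non-linear readouts]\label{rmk:nonlinear}
Propositions \ref{prop:upper} and \ref{prop:nested}, applied with $K\geq m$, give
\begin{equation}\label{eq:codim}
d^m-\dim I_m\le d^m\exp\big(9N^2-m/(5\Lambda)\big).
\end{equation}
For large $N$ and $m\ge50N^2\Lambda$, this is less than $d^m/(2m)$. By Witt's formula \cite{Reutenauer}, it is then less than the dimension of the space of homogeneous Lie polynomials of degree $m$. So $I_m$ contains a Lie polynomial $P\ne0$.

By Chow's theorem \cite[Chapter 7]{FV}, for each $m'\ge m$ there is a piecewise linear path whose signature agrees with $\exp(P)$ up to order $m'$. It has the same coefficients $C_k$ as the constant path for all $k\le m'$, but $S_m=P\neq0$. In the range of (iii), therefore, no function of Taylor coefficients of bounded order recovers the $m$'th level of the signature or of the log-signature.\demo
\end{rmk}

\subsection{Signature reconstruction on Lie groups}

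Equation \eqref{eq:cde}, formula \eqref{eq:taylor} and Lemma \ref{lem:rank} make sense on any manifold. For Lie groups, the required linear independence is left unproved in \cite[Section 4.2]{GMT}. Since our arguments are local, they provide vector fields for which it holds.

\begin{cor}[Signature reconstruction on Lie groups]
Let $\mathcal G$ be a Lie group, or any smooth manifold, of dimension $N\ge N_0$, and let $d\ge2$. There are compactly supported smooth vector fields $V_1,\dots,V_d$ on $\mathcal G$ for which \textup{(i)} and \textup{(ii)} of Theorem \ref{thm:main} hold. Statement \textup{(iii)} holds for all smooth vector fields on $\mathcal G$.
\end{cor}

\begin{proof}
Take a sample of \eqref{eq:nested} that satisfies Proposition \ref{prop:nested}, with $K$ exceeding both ranges of $m$. Multiply it by a compactly supported cut-off function equal to $1$ on a ball, and transport it to $\mathcal G$ by a chart. By analyticity, a relation $V_P=0$ on the ball holds for the original vector fields on all of $\bR^N$. So the ranks do not decrease, which proves (i) and (ii).

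For arbitrary vector fields on $\mathcal G$, every element of $I_m$ gives the zero operator in every chart. Hence $\rk_m(V)\le d^m-\dim I_m$, and (iii) follows from \eqref{eq:codim}.
\end{proof}

\section{Further perspectives}

\begin{itemize}
\item \textbf{Complete reconstruction:} Up to constants, the first order at which some feature is lost for all vector fields lies between $N\Lambda\log N/\log\log N$ and $N^2\Lambda$. We have not determined it. By the proof of Proposition \ref{prop:all}, a quadratic lower bound for $\mu(N)$ would close the gap. Our gain over linear growth is limited by the bound $\ell^\ell$ on the loads in Lemma \ref{lem:long}.

\item \textbf{A sharp constant:} For fixed $d$, does the largest reconstructible proportion drop from $1-o(1)$ to $o(1)$ at order $(c+o(1))N^2\log_dN$ for a single constant $c$? Theorem \ref{thm:main} would place $c$ between $1/16$ and $50$.

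\item \textbf{Width and stability:} Width $K=m$ suffices at order $m$, while Remark \ref{rmk:width} only forces $K$ to be of order at least $m/(dN)$. Our results are also asymptotic in $N$ and concern exact reconstruction. They give no bound on the conditioning of the linear systems involved.
\end{itemize}

\end{document}
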